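# Collective Stability without Capacity Control: Learning from One Templated Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for a single structured example require weakly dependent data, collectively stable predictors and a hypothesis class of low complexity. We show that the third requirement can be removed when the data are templated and are themselves stable. Suppose that $n$ variables over a fixed finite alphabet are generated from independent coins by at most $\sqrt n$ unknown rules, applied according to a known template, and that the coins of each site have total expected influence at most $\tau$. For admissible losses and $\beta,\tau\ge1$, one example then suffices to compete with *every* predictor of collective stability $\beta$, with expected excess risk $O(\beta\tau\ln\ln n/\ln n)$. In the worst case over templates, this rate is optimal up to the factor $\ln\ln n$.

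We then prove that every distribution whose marginal inference is collectively stable is close to one generated in this way, with no graph or parametric form assumed. For a fixed alphabet, stability constant and accuracy, all such distributions can be learned in Hamming transportation distance from $O(\ln n)$ examples. One sufficiently large example is enough under a known transitive symmetry. The guarantees are statistical, and our estimator is not computationally efficient.

## 1. Introduction

A structured predictor is often trained on one large object, such as an image, a corpus or a network. London et al. (2013) proposed three conditions to explain why this can succeed. The variables should be weakly dependent. The predictor should have *collective stability*, so that changing one input has a bounded total effect on its outputs. Finally, the hypothesis class should have low complexity. For templated models with strongly convex inference, they obtained the last condition from a covering number that grows with the number of parameters.

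This leaves open whether a small model is needed at all. The class of all stable predictors is large enough to memorize random labels, even if its members must respect the symmetries of the data (Proposition 1). The training loss therefore cannot estimate risk uniformly over this class.

In this paper, we show that a different estimate can. We apply collective stability to the process that generates the data. A stable, templated process has a short approximate description, however complicated its rules are. One example suffices to find such a description, and the description determines the risk of all stable predictors at once.

We make three contributions.

1. We construct an estimator whose error, over all $\beta$-stable predictors, has no hypothesis complexity term. It applies to finite-alphabet data that are close to the output of a stable, templated generator (Theorem 2 and Corollary 1).
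2. We show that such a generator exists whenever marginal inference under the data distribution is stable, with templates given by the symmetries of the distribution (Theorem 3). This covers Dobrushin fields with unbounded degree, interactions of any order and hidden sites. It also covers determinantal measures and random spanning trees.
3. We determine the worst-case minimax excess risk of collective classification in this setting, up to a factor $\ln\ln n$ (Theorem 4). We also show that symmetry and concentration of measure alone do not allow the distribution to be estimated (Proposition 2).

## 2. Preliminaries

An example is a random vector $\mathbf Z=(Z_i)_{i=1}^n$ with law $P$. Each $Z_i=(X_i,Y_i)$ lies in a finite set $\mathcal Z=\mathcal X\times\mathcal Y$ of size $q\ge2$. We call the indices *sites*. The learner receives $m$ independent examples, and our main interest is $m=1$. The letter $C$ denotes absolute constants, which may change between occurrences.

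A predictor is a map $h:\mathcal X^n\to\hat{\mathcal Y}^n$, where $\hat{\mathcal Y}$ is a compact subset of a Euclidean space. Following London et al. (2013), $h$ has *uniform collective stability* $\beta$ if $\|h(\mathbf x)-h(\mathbf x')\|_1\le\beta$ whenever $\mathbf x$ and $\mathbf x'$ differ at one site. Let $\mathcal H_\beta$ be the class of **all** such predictors. A loss $\ell$ is *$(M,\lambda)$-admissible* if

$$|\ell(y,\hat y)-\ell(y',\hat y)|\le M,\qquad |\ell(y,\hat y)-\ell(y,\hat y')|\le\lambda\|\hat y-\hat y'\|_1$$

for all arguments. Write $L(h,\mathbf z)\triangleq\frac1n\sum_i\ell(y_i,h_i(\mathbf x))$ for the loss on an example, and $\overline L_P(h)\triangleq\mathbb E_P L(h,\mathbf Z)$ for the risk.

Let $d(\mathbf z,\mathbf z')$ be the fraction of sites at which two configurations differ. The *transportation distance* $W(P,Q)$ is the minimum of $\mathbb E\,d(\mathbf Z,\mathbf Z')$ over couplings of $P$ and $Q$. By Kantorovich duality, it equals the maximum of $\mathbb E_PF-\mathbb E_QF$ over functions $F$ that are 1-Lipschitz for $d$. For $h\in\mathcal H_\beta$, changing one site changes $nL(h,\cdot)$ by at most $M+\lambda\beta$. Hence

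$$\sup_{h\in\mathcal H_\beta}\big|\overline L_P(h)-\overline L_Q(h)\big|\le(M+\lambda\beta)\,W(P,Q).\tag{1}$$

**Definition 1.** A *template scheme* assigns to each site $j$ a *type* $t(j)\in[r]$, where $r\le n$, and a *view* $\pi_j$, which is a permutation of $[n]$.

Sites of the same type will apply the same rule to their own views. The learner knows the scheme but not the rules. There are three basic cases.

- **Symmetry.** Given a permutation group $\Gamma$ on $[n]$, let the types be its orbits. Let $\pi_j\in\Gamma$ carry a fixed representative of the orbit of $j$ to $j$. Translations of a periodic sequence or image give $r=1$.
- **Networks.** Let $\pi_j$ list the nodes of a graph in breadth-first order from $j$. Let $t(j)$ be the isomorphism class of the ordered neighborhood of some radius. Then $r$ is bounded in terms of that radius and the maximum degree.
- **No templating.** The trivial group gives $r=n$.

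Our bounds depend on the effective sample size $s$, through the rate $\epsilon_s$:

$$s\triangleq\frac{mn}{r\ln(nq)},\qquad \epsilon_s\triangleq\frac{\ln\ln s}{\ln s}.$$

## 3. Related Work

Later work on generalization from few structured examples retains a capacity term. London et al. (2016) and Boll & Schnörr (2023) use a PAC-Bayes divergence. Keriven & Viegas (2026) use covering numbers for node prediction on one graph. Dagan et al. (2019) learn classes of local predictors with bounded complexity under Dobrushin's condition. These results give faster rates than ours for small classes, but their capacity terms do not control all of $\mathcal H_\beta$.

Estimation in transportation distance goes back to Ornstein & Weiss (1990), who showed that a stationary process isomorphic to an i.i.d. sequence can be estimated consistently from one path. The closest finite-dimensional result is due to Moitra et al. (2021). They learn high-temperature, bounded-degree Markov random fields with hidden nodes, in transportation distance, from independent samples. Their algorithm is efficient, whereas ours is not. Our guarantee needs no Markov structure or degree bound, and it extends to a single example.

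The stability of marginals in Section 6 is the $\ell_\infty$ form of spectral independence (Anari et al., 2020). Coupling conditional distributions by revealing sites in random order appears in Chen et al. (2023, 2024). Nam et al. (2022) use gradual revelation to represent Ising models on trees as functions of independent noise. Lyons & Thom (2016) approximate invariant determinantal measures by finitely dependent ones. Our construction bounds the influence of every coin, for an arbitrary distribution with stable marginals.

We borrow two further tools. Functions of small influence are close to functions of few variables (Friedgut, 1998), a principle that Austin (2016) applied to Lipschitz maps between Hamming cubes. We use a quantitative refinement by Kelman et al. (2020). Our selection step is the minimum-distance method of Yatracos (1985), with Lipschitz test functions.

## 4. Fourier Concentration

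This section states the result from Boolean analysis that we need. Let $\omega=(\omega_c)$ be independent uniform signs, which we call *coins*, and let $\omega^c$ be $\omega$ with coin $c$ flipped. For a $\{0,1\}$-valued function $f$ and a finite set $S$ of coins, let $\hat f(S)\triangleq\mathbb E[f(\omega)\prod_{c\in S}\omega_c]$. By Parseval's identity,

$$\mathbb P\{f(\omega)\ne f(\omega^c)\}=4\sum_{S\ni c}\hat f(S)^2.\tag{2}$$

The sum of these probabilities is the *total influence*, $I(f)=4\sum_S|S|\hat f(S)^2$.

**Theorem 1** (Kelman et al., 2020, Theorem 1.3). *For every $\{0,1\}$-valued function $f$ of finitely many coins and every integer $D\ge2$,*

$$\sum_{1\le|S|\le D}\hat f(S)^2\ln\frac1{\hat f(S)^2}\le C\,I(f)\ln D.$$

The cited theorem has the smaller right-hand side $C\sum_{|S|\le D}|S|\ln(|S|+1)\hat f(S)^2+CI(f)$.

The bound extends to measurable functions of countably many coins. To see this, condition on all but the first $N$ coins. The restricted function has expected total influence at most $I(f)$. By reverse martingale convergence, its coefficients tend almost surely to those of $f$ as $N\to\infty$. Fatou's lemma then gives the claim.

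## 5. Generalization Bounds

We now define our condition on the data and derive bounds with no complexity term. Give each site $i$ an infinite sequence of coins $\omega_i=(\omega_{i,l})_{l\ge1}$. We call $l$ the *level* of a coin.

**Definition 2.** A *generator* for a template scheme is a map $\Phi$ from the coins to $\mathcal Z^n$ of the form

$$\Phi_j(\omega)=g_{t(j)}\big(\omega_{\pi_j(1)},\dots,\omega_{\pi_j(n)}\big),$$

where $g_1,\dots,g_r$ are arbitrary measurable functions. It has *mean collective stability* $\tau$ if, for every site $i$,

$$\sum_{l\ge1}\sum_{j=1}^n\mathbb P\big\{\Phi_j(\omega)\ne\Phi_j(\omega^{(i,l)})\big\}\le\tau.$$

Let $\mathcal P_\tau$ be the set of output distributions of such generators.

A rule may read every coin of every site, and there is no bound on the length of its description. If the scheme comes from a group $\Gamma$, then every $\Gamma$-equivariant map is a generator. The following is our main result.

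**Theorem 2.** *Fix a template scheme with $s\ge2^{16}$. There is an estimator $\hat P$ such that, for every distribution $P$ on $\mathcal Z^n$ and every $\tau\ge1$,*

$$\mathbb E\,W(\hat P,P)\le3\inf_{P'\in\mathcal P_\tau}W(P,P')+C\tau\epsilon_s.\tag{3}$$

*The estimator does not depend on $\tau$.*

Combining this with Equation 1 gives a risk bound.

**Corollary 1.** *In the setting of Theorem 2, let $\epsilon$ be the right-hand side of Equation 3. For every $\beta\ge0$ and every $(M,\lambda)$-admissible loss,*

$$\mathbb E\sup_{h\in\mathcal H_\beta}\big|\overline L_P(h)-\overline L_{\hat P}(h)\big|\le(M+\lambda\beta)\,\epsilon.$$

*Consequently, if $\hat h$ minimizes $\overline L_{\hat P}$ over $\mathcal H_\beta$, then*

$$\mathbb E\,\overline L_P(\hat h)\le\min_{h\in\mathcal H_\beta}\overline L_P(h)+2(M+\lambda\beta)\,\epsilon.$$

The proof uses a finite family of candidate distributions. For an integer $D\ge2$, call a generator *$D$-sparse* if each rule has the form $g_t=\arg\max_{a\in\mathcal Z}p_{t,a}$, with ties broken in a fixed order, where the $p_{t,a}$ are polynomials in the coins that satisfy three conditions.

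1. For each type, the $q$ polynomials have at most $2^D$ terms in total.
2. Each term has degree at most $D$, has a coefficient in $2^{-D}\mathbb Z\cap[-1,1]$, and uses only levels $l\le n4^D$.
3. Once the views are applied, the coins of any one site occur in the polynomials of at most $4^D$ outputs.

Let $\mathcal Q_D$ be the set of output distributions of $D$-sparse generators. The next three lemmas show that this family is small, that it approximates $\mathcal P_\tau$, and that a good member can be selected from the data.

**Lemma 1.** $\ln|\mathcal Q_D|\le Cr4^D\ln(nq)$.

*Proof.* A term is specified by a symbol, a monomial and a coefficient. There are at most $q(n^24^D+1)^D(2^{D+1}+1)$ choices, and the logarithm of this number is at most $CD^2\ln(nq)$. Allowing zero coefficients, a generator is specified by $r2^D$ terms. Finally, $D^2\le C2^D$. □

**Lemma 2.** *For every $\tau\ge1$ and $P\in\mathcal P_\tau$, some $Q\in\mathcal Q_D$ satisfies $W(P,Q)\le C\tau(\ln D)/D$.*

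*Proof.* Since $W\le1$, we may assume $\tau\le D$. Let $\Phi$ generate $P$ with mean collective stability $\tau$, and put

$$f_{j,a}\triangleq\mathbb 1[\Phi_j=a],\qquad I_j\triangleq\sum_c\mathbb P\{\Phi_j(\omega)\ne\Phi_j(\omega^c)\}.$$

Then $\sum_aI(f_{j,a})=2I_j$ and $\sum_jI_j\le n\tau$.

From the Fourier expansion of $f_{j,a}$, keep the terms with $|S|\le D$ and $\hat f_{j,a}(S)^2\ge2^{-D}$. Round their coefficients toward zero to multiples of $2^{-D}$, and call the result $\tilde f_{j,a}$. Let $\Psi_j\triangleq\arg\max_a\tilde f_{j,a}$. These operations commute with relabeling the sites, so $\Psi$ is a generator for the same scheme.

*Sparsity.* We have $\sum_{a,S}\hat f_{j,a}(S)^2=1$, so at most $2^D$ terms are kept for each output. If a coin occurs in a kept term of output $j$, then by Equation 2 flipping it changes $\Phi_j$ with probability at least $4\cdot2^{-D}$. By mean collective stability, the coins of one site therefore occur in at most $\tau2^D/4\le4^D$ outputs. At most $rD2^D\le n4^D$ levels are used altogether. Renumbering the levels, in the same way at every site, does not change the law of $\Psi$. Thus this law belongs to $\mathcal Q_D$.

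*Accuracy.* The error $\mathbb E\sum_a(f_{j,a}-\tilde f_{j,a})^2$ has four parts.

- Terms of degree greater than $D$ contribute at most $I_j/(2D)$.
- Discarded terms of degree between $1$ and $D$ have $\ln(1/\hat f_{j,a}(S)^2)>D\ln2$. By Theorem 1, they contribute at most $CI_j(\ln D)/D$.
- Discarded constant terms contribute at most $2^{-D/2}\sum_a\hat f_{j,a}(\emptyset)=2^{-D/2}$.
- Rounding contributes at most $2^D\cdot4^{-D}=2^{-D}$.

If $\Phi_j=a$ and $\Psi_j=a'\ne a$, then $\tilde f_{j,a'}\ge\tilde f_{j,a}$, which forces $(1-\tilde f_{j,a})^2+\tilde f_{j,a'}^2\ge1/2$. Hence

$$\mathbb P\{\Psi_j\ne\Phi_j\}\le CI_j\frac{\ln D}{D}+4\cdot2^{-D/2}.$$

Averaging over $j$ completes the proof. □

To define the estimator, choose for each pair $Q,Q'\in\mathcal Q_D$ a 1-Lipschitz function $F$ with $\mathbb E_QF-\mathbb E_{Q'}F=W(Q,Q')$. Let $\mathcal F$ be the set of chosen functions. Given examples $\mathbf Z^1,\dots,\mathbf Z^m$, let $\hat P$ minimize, over $Q\in\mathcal Q_D$,

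$$\operatorname{score}(Q)\triangleq\max_{F\in\mathcal F}\Big|\mathbb E_QF-\frac1m\sum_{k=1}^mF(\mathbf Z^k)\Big|.$$

**Lemma 3.** *For every distribution $P$ and every $Q\in\mathcal Q_D$,*

$$\mathbb E\,W(\hat P,P)\le3W(P,Q)+4^D\sqrt{\frac{2\ln(2|\mathcal Q_D|^2)}{mn}}.$$

*Proof.* The function chosen for the pair $(\hat P,Q)$ shows that $W(\hat P,Q)\le\operatorname{score}(\hat P)+\operatorname{score}(Q)$. Therefore

$$W(\hat P,P)\le W(P,Q)+2\operatorname{score}(Q).\tag{4}$$

Couple each example optimally, and independently of the others, with a draw from $Q$. Replacing the examples by these draws changes the expected score by at most $W(P,Q)$.

We may realize the draws by running a $D$-sparse generator $m$ times. The empirical average of any $F\in\mathcal F$ is then a function of $mn$ independent coin sequences. By condition 3, each sequence affects it by at most $4^D/(mn)$. The bounded differences inequality makes the centered average sub-Gaussian with variance parameter $16^D/(4mn)$. Since $|\mathcal F|\le|\mathcal Q_D|^2$, the expected score of the draws is at most

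$$4^D\sqrt{\frac{\ln(2|\mathcal Q_D|^2)}{2mn}}.$$

Taking expectations in Equation 4 proves the lemma. □

*Proof of Theorem 2.* Set $D=\lfloor\frac18\log_2s\rfloor\ge2$. By Lemma 1, the last term in Lemma 3 is at most

$$C8^Ds^{-1/2}\le Cs^{-1/8}\le C\epsilon_s.$$

For any $P'\in\mathcal P_\tau$, Lemma 2 supplies $Q\in\mathcal Q_D$ with $W(P,Q)\le W(P,P')+C\tau\epsilon_s$. Apply Lemma 3 to this $Q$ and take the infimum over $P'$. □

Stability enters this argument twice. It gives each rule a short approximate description, and it limits how many outputs share a coin. The second property lets one example serve as many.

## 6. Models with Stable Marginals

Structured models are usually specified by potentials or conditional probabilities, and a generator need not be apparent. In this section, we construct one from a property of exact marginal inference.

*Evidence* is an assignment $x$ of values in $\mathcal Z$ to a subset of the sites, with positive probability under $P$. For an unobserved site $j$, let $\mu_j(x)$ be the conditional law of $Z_j$.

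**Definition 3.** A distribution $P$ has *$\kappa$-stable marginals* if, whenever evidence $x'$ extends evidence $x$ by observing one more site $i$,

$$\sum_{j\text{ unobserved in }x'}\|\mu_j(x)-\mu_j(x')\|_1\le\kappa.$$

The stability is *dominated* if, in addition, the $j$th term is always at most $A_{ij}$, for a fixed nonnegative matrix $A$ with row sums at most $\kappa$.

This is collective stability of the map from evidence to marginals. Both versions are preserved when sites are marginalized out, so a model may have any number of hidden sites. We give two families of examples.

- **Dobrushin fields.** Let $P$ be strictly positive. Let $R_{ij}$ be the largest total variation change in the law of $Z_j$, given all other sites, that can be caused by changing site $i$, and put $R_{ii}=0$. Suppose that the row sums of $R$ are at most $\alpha<1$. Couple the Gibbs samplers for two values of $Z_i$, under any common evidence. At stationarity, their disagreement probabilities satisfy $p_j\le\sum_kp_kR_{kj}$ at each unobserved site $j$, as in the comparison argument of Dobrushin (1970). Iterating gives dominated stability with $A=2\sum_{k\ge1}R^k$ and $\kappa=2\alpha/(1-\alpha)$.
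- **Strongly Rayleigh measures.** These include determinantal measures with symmetric kernels and uniform spanning trees. Under any evidence, the conditional laws given $Z_i=0$ and $Z_i=1$ can be coupled to differ in at most one other site (Pemantle & Peres, 2014). Thus we may take $\kappa=2$.

**Theorem 3.** *Let $P$ have $\kappa$-stable marginals and be invariant under a known permutation group $\Gamma$ with $r$ orbits. Use the template scheme of $\Gamma$, and suppose $s\ge2^{16}$. Then the estimator of Theorem 2 satisfies*

$$\mathbb E\,W(\hat P,P)\le C(\ln q)\,\epsilon_s^{1/(2\kappa+1)}.$$

*If the stability is dominated, then also $\mathbb E\,W(\hat P,P)\le Ce^{2\kappa}(\ln q)\,\epsilon_s$.*

Fix $q$ and $\kappa$. If $\Gamma$ is transitive, then one example gives $s=n/\ln(nq)$, and the error tends to zero as $n$ grows. If $\Gamma$ is trivial, then $s=m/\ln(nq)$, and $O(\ln n)$ examples give any fixed accuracy. In both cases, Equation 1 converts the result into a guarantee for all stable predictors.

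### 6.1. A Random-Order Generator

Let $b\triangleq\lceil\log_2q\rceil$, and pad $\mathcal Z$ to size $2^b$ with symbols of probability zero. Use the coins of site $i$ as the binary digits of a uniform time $T_i\in[0,1]$ and of an infinite sequence of *proposals* $(V,U)$. In each proposal, $V$ is a uniform symbol and $U$ is uniform on $[0,1]$.

To draw from a distribution $\mu$, a site returns the symbol of its first proposal with $U<\mu(V)$. This is the usual correlated sampling rule (Kleinberg & Tardos, 2002). Each proposal is accepted with probability $2^{-b}$. If the same proposals are used for $\mu$ and $\mu'$, the first one accepted by either is accepted by both with probability $\sum_a\min(\mu(a),\mu'(a))/\sum_a\max(\mu(a),\mu'(a))$. Consequently,

$$\mathbb P\{\text{the two draws differ}\}\le\|\mu-\mu'\|_1.\tag{5}$$

Now visit the sites in increasing order of time. At site $i$, draw $Z_i$ from $\mu_i(x)$, where $x$ consists of the values drawn so far. By the chain rule, the result has law $P$, conditionally on the times.

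For $\delta\in[0,1)$, let $\Phi^\delta$ stop at time $1-\delta$ and assign a fixed symbol of $\mathcal Z$ to the remaining sites. Its law is within $\delta$ of $P$. Since $P$ is invariant, $\Phi^\delta$ is equivariant. On the null event that the procedure is undefined, we output the fixed symbol everywhere.

### 6.2. Collective Stability

Flip one coin $c$ of site $i$, and compare the two runs without stopping either. A site is *disputed* at time $u$ if it has been visited in exactly one run, or in both runs with different values. We first bound disputes at $i$ and then control their spread.

**Lemma 4.** *There are numbers $\eta_c$, whose sum over the coins of $i$ is at most $13b$, such that $i$ is disputed at any given time with probability at most $\eta_c$. The same bounds hold if both runs skip a fixed set of other sites.*

*Proof.* Suppose first that $c$ belongs to a proposal. Both runs then reach $i$ with the same evidence. The $k$th proposal is reached with probability $(1-2^{-b})^{k-1}$, and these probabilities sum to $2^b$.

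Flipping one of a proposal's coins matters only if the proposal is accepted before or after the flip. This has probability at most $2^{1-b}$. For the $l$th digit of $U$, the probability is also at most $2^{1-l}$, because $U$ must lie within $2^{-l}$ of its threshold. The proposal coins therefore contribute at most

$$2^b\Big(b2^{1-b}+\sum_{l\ge1}\min\{2^{1-b},2^{1-l}\}\Big)=4b+2.$$

Next let $c$ be the $l$th digit of $T_i$, and put $\rho=2^{-l}$. The two visiting times are $T$ and $T+\rho$, where $T$ has density at most $2$ on $[0,1-\rho]$. A given time lies between them with probability at most $2\rho$.

It remains to compare the values drawn at $i$. Let $y_v$ be the evidence at time $v$ in the run that skips $i$. Each of our two runs follows $y$ until it visits $i$. They therefore draw from $\mu_i(y_T)$ and $\mu_i(y_{T+\rho})$. Here $y$, $T$ and the proposals of $i$ are independent.

The process $y_v$ reveals coordinates of a sample from $P$ in an independent order, so $\mu_i(y_v)$ is a martingale. Let $H(v)\in[0,\ln q]$ be its expected entropy, which is nonincreasing. The expected relative entropy of $\mu_i(y_{v+\rho})$ with respect to $\mu_i(y_v)$ equals $H(v)-H(v+\rho)$. Moreover,

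$$\mathbb E[H(T)-H(T+\rho)]\le2\int_0^{1-\rho}\big(H(v)-H(v+\rho)\big)\,dv\le2\rho\ln q.$$

By Equation 5, Pinsker's inequality and Jensen's inequality, the two values differ with probability at most $2\sqrt{\rho\ln q}$. The time coins thus contribute at most

$$\sum_{l\ge1}\big(2^{1-l}+2\sqrt{2^{-l}b}\big)\le2+5b.$$

The total is at most $9b+4\le13b$. Skipping other sites changes none of these steps. □

**Lemma 5.** *If $P$ has $\kappa$-stable marginals and $\delta>0$, then $\Phi^\delta$ has mean collective stability $13b\,\delta^{-2\kappa}$. If the stability is dominated, then $\Phi^0$ has mean collective stability $13b\,e^{2\kappa}$.*

*Proof.* Suppose that the two runs hold evidence $x$ and $x'$, with $k$ disputed sites. We can pass from $x$ to $x'$ by deleting the disputed observations of $x$ and then adding those of $x'$. This takes at most $2k$ steps. Each intermediate assignment is contained in $x$ or in $x'$, so it has positive probability. Hence

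$$\sum_{j\text{ unvisited in both runs}}\|\mu_j(x)-\mu_j(x')\|_1\le2\kappa k.\tag{6}$$

Condition on the coins of $i$ and on the history up to time $v$. Every unvisited site $j\ne i$ arrives at rate $1/(1-v)$, simultaneously in both runs, with fresh proposals. Let $\Delta(v)$ be the expected number of disputed sites at time $v$. Lemma 4 and Equations 5 and 6 give

$$\Delta(u)\le\eta_c+\int_0^u\frac{2\kappa\,\Delta(v)}{1-v}\,dv.$$

By Grönwall's inequality, $\Delta(1-\delta)\le\eta_c\delta^{-2\kappa}$. The two outputs of $\Phi^\delta$ differ only at sites disputed at time $1-\delta$. Summing over $c$ proves the first claim.

In the dominated case, let $p_j(u)$ be the largest probability that $j$ is disputed at time $u$, over all fixed sets of skipped sites that exclude $i$. Lemma 4 gives $p_i(u)\le\eta_c$. For $j\ne i$, condition on $T_j=v$. Before time $v$, the runs then behave as if $j$ were also skipped. The path used for Equation 6 bounds $\|\mu_j(x)-\mu_j(x')\|_1$ by twice the sum of $A_{kj}$ over disputed sites $k$. Therefore

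$$p_j(u)\le2\int_0^u\sum_kp_k(v)A_{kj}\,dv.$$

Summing over $j$ and applying Grönwall's inequality gives $\sum_jp_j(1)\le\eta_ce^{2\kappa}$. Summing over $c$ proves the second claim. □

*Proof of Theorem 3.* Theorem 2 and Lemma 5 bound the expected error by $3\delta+Cb\delta^{-2\kappa}\epsilon_s$. Choose $\delta=\epsilon_s^{1/(2\kappa+1)}$. In the dominated case, $P$ itself belongs to $\mathcal P_\tau$ with $\tau=13be^{2\kappa}$. □

## 7. Application

We now specialize to binary collective classification. Let $\mathcal Y=\{0,1\}$, $\hat{\mathcal Y}=[0,1]$ and $\ell(y,\hat y)=|y-\hat y|$. This loss is $(1,1)$-admissible, and it equals the expected classification error after randomized rounding. For a given scheme, define the minimax excess risk

$$\mathcal E(\beta,\tau)\triangleq\inf_{\hat h}\sup_{P\in\mathcal P_\tau}\Big[\mathbb E\,\overline L_P(\hat h)-\min_{h\in\mathcal H_\beta}\overline L_P(h)\Big].$$

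The infimum is over all learners that see one example. They may be randomized and may output unstable predictors.

**Theorem 4.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $|\mathcal X|=512$, let $n\ge n_0$ be a power of two, and let $\beta,\tau\ge3$. Every scheme with at most $\sqrt n$ types satisfies*

$$\mathcal E(\beta,\tau)\le C\,\frac{\beta\tau\ln\ln n}{\ln n}.$$

*Some scheme with at most $16(\log_2n)^2$ types satisfies*

$$\mathcal E(\beta,\tau)\ge c_0\min\Big\{1,\frac{\beta\tau}{\ln n}\Big\}.$$

*Proof.* The upper bound follows from Corollary 1. For the lower bound, we hide information about the labels behind a secret table that is too large to learn. An error-correcting code allows a predictor that knows the table to read this information stably.

*Parameters.* Let $k$ be the power of two in $[2\log_2n,4\log_2n)$. Let $w$ and $p$ be the largest integer powers of two with

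$$w\le\min\{\beta/3,k\},\qquad p\le\min\{1/2,\tau w/(9k)\}.$$

Then $p\ge1/(6k)$, and $p$ is at least an absolute constant times $\min\{1,\beta\tau/\ln n\}$. Put $N=\log_2(kw/p)$. For large $n$, we have $N\le k$, and $kw$ divides $n$. Split the sites into blocks with $k$ rows and $w$ columns. Use the scheme of the group that permutes the blocks, which has $kw\le k^2$ types.

A Hamming ball of radius $k/2$ in $[256]^k$ contains at most $2^k256^{k/2}$ words. Greedy selection therefore yields $2^{3k}$ words at pairwise distance at least $k/2$. From these, choose distinct codewords $c_\emptyset$ and $c(o,v)$, for $o\in[w]$ and $v\in\{0,1\}^k$.

*The distribution.* Let $\sigma$ be a permutation of $\{0,1\}^k$. Under $P_\sigma$, the labels are independent fair bits. Each site is also *flagged* if $N$ further coins of that site are all positive. A block is *active* if exactly one of its sites is flagged. This has probability at least $p(1-p)\ge p/2$.

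The input at a site consists of a bit and a byte. The bit is the parity of its label and the next label in its row, or zero in the last column. The bytes in the first column spell a codeword, and all other bytes are constant. An inactive block displays $c_\emptyset$. An active block displays $c(o,\sigma(u))$, where $o$ is the column of the flagged site and $u$ is the vector of labels in that column.

Flipping a label changes its own site and at most one neighbor. It can change the codeword only if its column contains a flag, which has probability at most $p/w$. Each flag coin matters with probability at most $2^{1-N}$, and it affects only the $k$ sites of the codeword. The mean collective stability is thus at most

$$2+\frac{kp}{w}+Nk2^{1-N}\le2+\frac{3kp}{w}\le\tau.$$

Hence $P_\sigma\in\mathcal P_\tau$.

*A stable predictor.* In each block, let $a$ be the Hamming distance from the displayed word to the nearest $c(o,v)$, and put $\alpha=(1-4a/k)_+$. If $\alpha=0$, output $1/2$ throughout the block. Otherwise the nearest codeword is unique. Place $\sigma^{-1}(v)$ in column $o$, extend it along the rows using the parity bits, and call the resulting labels $\tilde y$. Output $\frac12+\alpha(\tilde y-\frac12)$.

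Changing a parity bit affects at most $w$ outputs. Changing a byte changes $\alpha$ by at most $4/k$. If $\alpha$ is positive before and after the change, then the decoded codewords are within distance $2(k/4-1)+1<k/2$, so they coincide. A byte therefore changes the output by at most $(4/k)(kw/2)=2w$ in 1-norm.

This predictor has stability $3w\le\beta$. It is exact on active blocks and has loss $1/2$ elsewhere, so its risk is at most $1/2-p/4$.

*Any learner.* Draw $\sigma$ uniformly, and fix a block of the test example. In addition to the training example and the test inputs, reveal all flags in both examples and all test labels outside this block. If the block is inactive, each of its labels remains uniform.

Suppose that it is active. Let $B$ be the set of label vectors encoded by the other active blocks of the two examples. Then $|B|/2^k\le2/n$. The vector $u$ is uniform and independent of $B$ and of the parity bits, so $u\in B$ with probability at most $2/n$. The revealed information determines whether $u\in B$. If it is not, then $u$ is conditionally uniform outside $B$, because $\sigma$ is a uniform permutation.

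Each label in the block is a coordinate of $u$ plus a known bit. When $u\notin B$, both of its values therefore have conditional probability at least $1/2-2/n$. It follows that every learner has expected risk at least $1/2-4/n$, on average over $\sigma$. For some $\sigma$, its excess risk is at least $p/4-4/n$, which exceeds $p/8$ for large $n$. □

We close with two examples that explain the form of our results. The first shows that the training loss cannot replace $\overline L_{\hat P}$ in Corollary 1.

**Proposition 1.** *Let all inputs and labels be independent fair bits on a cycle of length $n$. With probability at least $1-ne^{-n/72}$, some shift-equivariant $h\in\mathcal H_6$ has training loss zero, although every predictor has risk $1/2$.*

*Proof.* For a nontrivial shift $\gamma$, the distance $d(\mathbf X,\gamma\mathbf X)$ has mean $1/2$ and bounded differences $2/n$. With the stated probability, all of these distances exceed $1/3$. On that event, define

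$$h(\mathbf x)=\tfrac12+\sum_\gamma\big(1-6d(\mathbf x,\gamma\mathbf X)\big)_+\big(\gamma\mathbf Y-\tfrac12\big).$$

At most one summand is nonzero at any input. Changing one site affects at most two summands, each by at most $3$ in 1-norm. The map is equivariant, and $h(\mathbf X)=\mathbf Y$. □

The bounds of London et al. (2013) use weak dependence through a concentration inequality. The second example shows that such an inequality cannot replace stability of the generator in Theorem 2.

**Proposition 2.** *For each power of two $n\ge32$, there is a family of distributions on $(\{\pm1\}^2)^n$, invariant under one transitive group, with two properties.*

1. *Every member satisfies $\mathbb P\{F-\mathbb EF\ge\epsilon\}\le e^{-n\epsilon^2}$ for all 1-Lipschitz $F$ and all $\epsilon>0$.*
2. *Every estimator based on one example has expected transportation error at least an absolute positive constant on some member.*

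*Proof.* Identify the sites with a vector space over $\mathbb F_2$, and let $H$ be the orthogonal Walsh–Hadamard matrix. For $\sigma\in\{\pm1\}^n$, the matrix $J_\sigma=H\operatorname{diag}(\sigma)H$ is symmetric and orthogonal, and it commutes with translations. Draw a standard Gaussian vector $G$. Given $G$, draw independent signs $X_i$ and $Y_i$ with means $\frac18\sin G_i$ and $\frac18\sin (J_\sigma G)_i$. Call the resulting law $P_\sigma$.

Given $G$, a 1-Lipschitz $F$ is sub-Gaussian with variance parameter $1/(4n)$. Its conditional mean is $1/(8\sqrt n)$-Lipschitz in $G$ for the Euclidean norm. Gaussian concentration gives a total variance parameter of $17/(64n)\le1/(2n)$, which proves the first property.

By the Varshamov–Gilbert bound, there are at least $e^{n/8}$ sign vectors that pairwise differ in at least $n/4$ places. For two of them, let $F(\mathbf z)=\mathbf x^\top(J_\sigma-J_{\sigma'})\mathbf y/n$. A Gaussian calculation gives $\mathbb E_\sigma X_iY_j=\sinh((J_\sigma)_{ij})/(64e)$. Since $\sinh'\ge1$,

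$$\mathbb E_\sigma F-\mathbb E_{\sigma'}F\ge\frac{\|J_\sigma-J_{\sigma'}\|_{\mathrm F}^2}{64en}\ge\frac1{64e}.$$

The matrix $J_\sigma-J_{\sigma'}$ has operator norm at most $2$, so $|F(\mathbf z)-F(\mathbf z')|\le8\sqrt{d(\mathbf z,\mathbf z')}$. By Jensen's inequality, $W(P_\sigma,P_{\sigma'})\ge(512e)^{-2}$.

By convexity, each $P_\sigma$ has relative entropy at most $2n/64$ with respect to the uniform law. Fano's inequality now shows that any estimator misidentifies a uniformly chosen member of the packing with probability at least $1/2$. Together with the separation, this proves the second property. □

## 8. Discussion

We have shown that, for finite-alphabet data from a stable generator with few types, one example determines the risk of every collectively stable predictor to vanishing error. No restriction on the number of parameters or on the form of inference is needed. For a symmetric distribution, stability of its own marginal inference supplies the generator. The cost of removing capacity control is a logarithmic rate, and Theorem 4 shows that this cost is unavoidable in general.

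Our dependence assumptions differ from the bound on $\|\boldsymbol\Theta_n^\pi\|_\infty$ used by London et al. (2013), and we do not claim that their bound implies ours. Three questions remain. The bounds in Theorem 4 differ by a factor $\ln\ln n$, which comes from the factor $\ln D$ in Theorem 1. The lower bound concerns $\mathcal P_\tau$, so it does not show that the exponent $1/(2\kappa+1)$ in Theorem 3 is optimal. Finally, we do not know whether all distributions with stable marginals can be learned in polynomial time.
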